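# On the Exchange Rate between Mind Changes and Stored Data in Learning Finite Structures from Rich Texts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martin, Sharma and Stephan asked why a learner should accept more mind changes than it has to, and built classes for which doing so saves memory. We show that the saving is general, and determine its rate, in the following setting. A learner has to classify or identify, up to order-preserving renaming, a finite relational structure made of at most $w$ facts. It reads a rich text, in which every finite sequence of these facts and of pauses occurs. It stores at most $s$ facts, may forget them, and has a notebook whose length is bounded in terms of $w$. The least worst-case number of mind changes is then exactly the length of a longest alternating chain in a pebble game preorder. If $a$ mind changes suffice with unlimited storage, then $O((a+1)(1+w/s))$ suffice for every $s\geq 3$. This order cannot be improved in general when $a\leq s$ and $w$ is large. For detecting that equations modulo 2 are contradictory, the optimum for $s\geq3$ is $\Theta(1+w/s)$, attained with a notebook of $O(s\log w+\log^2 w)$ bits. Thus a certain conclusion requires $\Omega(w)$ stored premises, whereas a revisable one requires at most three. For this task an exponential gap remains when memory is counted in bits and may have any content.

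## 1 Introduction

People seldom keep in view all the premises on which their conclusions rest. They handle a few at a time, assume that what has come to their attention is all there is, and withdraw a conclusion when this assumption fails. Martin, Sharma and Stephan [19] proposed to explain such behaviour within identification in the limit [11]: a learner that accepts additional mind changes may have fewer data to remember. They computed an exact tradeoff for classes designed for the purpose, and for learners that never forget. They also defined learners that can forget, and left for future work the application of these learners to logical inference, as studied in [18]. It is natural to ask whether uncertainty always saves memory, how much one mind change is worth, and whether the saving shows in ordinary problems of deduction.

Consider a learner that receives equations modulo 2 from an unknown finite system, over and over and in ever changing order, and has to decide whether the system is contradictory. Fix an ordering of all equations. By storing one equation and a counter, the learner can notice that $v$ equations have arrived in increasing order, so that the system has at least $v$ members. Suppose that it now *assumes* that there are no others. It can then retrieve the $i$th smallest equation whenever it wishes, by waiting for another increasing run of length $v$. The text becomes an external memory, on which any algorithm of small space can be run. If the assumption is false, two retrievals of the $i$th equation may differ and the conclusion is worthless. A longer run will then turn up, and the learner will start again. A learner that is not allowed to retract cannot proceed in this way, and we will see that it has to store a constant fraction of the system.

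The aim of this paper is to find the law behind this example. Our learners answer questions about finite structures, and the answers are invariant under order-preserving renamings. They read *rich* texts, as produced with probability 1 by independent sampling. Besides the data they store, they have a notebook whose length is bounded in terms of the number of distinct data received. Write $\mathrm{mc}(f,s,w)$ for the least number of mind changes with which a task $f$ can be solved on structures of at most $w$ facts, when at most $s$ facts are stored. The main result is that for every such task and every $p\geq1$,

$$\mathrm{mc}(f,2p+1,w)+1\ \leq\ \bigl(\mathrm{mc}(f,w,w)+1\bigr)\bigl(\lfloor w/p\rfloor+1\bigr),$$

and that the example above attains this bound up to a constant factor.

Limits on the memory of a learner have been studied in [6,7,16], and recently for language generation in [10,17]. To our knowledge, none of these works gives the price of storage in mind changes for arbitrary tasks. Several of our tools are borrowed. That an exact count can replace negative information is the idea behind slice functions [3] and inductive counting [13,23]. Restarting a computation when a count increases is a technique of population protocols [8]. Our preorder is an ordered variant of the pebble games of [9,20], our use of Ramsey's theorem follows [21], and the hard systems of equations are those of [2,5,24]. The main new ingredient is a test that remains sound when the count is wrong by less than $p$, and that stores only $2p+1$ facts.

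Section 2 presents the model. Section 3 gives an exact combinatorial formula for $\mathrm{mc}(f,s,w)$. Section 4 proves the inequality above, together with a version for monotone properties in which the notebook is also economical. Section 5 gives the matching lower bounds, and shows that for contradictory equations, mind changes and storage cannot both be bounded by ordinals. Section 6 shows that rich texts cannot be replaced by fat texts, and that the benefit of uncertainty survives when memory is counted in bits. Section 7 closes with some open questions.

## 2 Model description

We fix a finite relational vocabulary, and use the natural numbers as *names*. A *fact* is an expression $R(n_1,\ldots,n_k)$, where $R$ is a $k$-ary predicate and $n_1,\ldots,n_k$ are names. A *world* is a finite set of facts, and its *size* is its cardinality. A *datum* is a fact or the pause symbol $\sharp$. A *sequence over* a world $A$ is a sequence of members of $A\cup\{\sharp\}$.

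A *renaming* is a strictly increasing map from a set of names into $\mathbb N$. It acts on facts and worlds, and it fixes $\sharp$. Two worlds, or two tuples of worlds and data, have the same *type* if some renaming sends one to the other. There are finitely many types of worlds of each size. A world $Y$ *embeds* in $A$ if some subset of $A$ has the type of $Y$. We order facts by their predicate and then lexicographically. Renamings preserve this order.

**Definition 1** *A* task *is a partial function from worlds to $\mathbb N$ whose domain and values depend only on types. It is* monotone *if it is total, has values in $\{0,1\}$, and satisfies $f(A)\leq f(B)$ whenever $A\subseteq B$.*

Every isomorphism-invariant property of worlds is a task. So is the *identification* of a class of worlds closed under renamings, which maps each member of the class to a code of its type.

**Definition 2** *A* rich text *for a world $A$ is an infinite sequence over $A$ in which every finite sequence over $A$ occurs as a contiguous block.*

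Independent draws from a distribution with support $A\cup\{\sharp\}$, in the manner of [1], form a rich text with probability 1. Every finite sequence over $A$ extends to a rich text for $A$.

**Definition 3** *A* state *is a pair $(S,c)$, where the* store *$S$ is a world and the* notebook *$c$ is a binary string. A* learner *assigns to every state a hypothesis in $\mathbb N\cup\{?\}$, and to every state $(S,c)$ and datum $x$ a next state $(S',c')$ with $S'\subseteq S\cup\{x\}$. It starts with empty store and empty notebook. For every $w$, the length of the notebook must be bounded on the sequences that contain at most $w$ distinct facts.*

The store evolves like a generalized memory function of [19], each decision being based on the current state only. The notebook is an addition to that model. Without some bound on its length, every fact could be copied into it. Our lower bounds hold however fast this bound grows with $w$, and for noncomputable learners. The learners that we construct are computable.

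To count the *mind changes* on a sequence, we delete the symbols $?$ from the list of hypotheses and count the adjacent pairs that differ. A learner *solves* $f$ on $A$ if it converges to $f(A)$ on every rich text for $A$.

**Definition 4** *Given a task $f$ and $s,w\in\mathbb N$, let $\mathrm{mc}(f,s,w)$ be the least $m$ for which some learner does the following, for all worlds $A$ of size at most $w$ in the domain of $f$:*

- *it solves $f$ on $A$;*
- *on every sequence over $A$, it stores at most $s$ facts at any time and makes at most $m$ mind changes.*

*If there is no such $m$ then $\mathrm{mc}(f,s,w)=\infty$.*

It is convenient to describe learners nondeterministically. A *procedure* is defined like a learner, except that it ignores pauses and, on reading a fact, chooses among at most $D$ next states, for some constant $D$. A state is *locked on $y$* for $A$ if all states reachable from it on $A$, itself included, have hypothesis $y$. Rich texts supply the choices:

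**Proposition 5** *Every procedure can be simulated by a learner with $O(1)$ additional notebook bits, each run of which has the stores and hypotheses of a run of the procedure. Suppose that on a nonempty world $A$, the procedure can get from every reachable state to a state locked on $y$. Then the learner converges to $y$ on every rich text for $A$.*

**PROOF.** The learner keeps a counter modulo $D$, which each pause advances. When a fact arrives, the counter selects the next state. Every continuation of a run of the procedure can be obtained by inserting pauses.

Only finitely many states $q_1,\ldots,q_k$ of the learner are reachable on $A$. Choose finite sequences $\tau_1,\ldots,\tau_k$ over $A$, one after the other, so that $\tau_1\cdots\tau_i$ leads from $q_i$ to a state locked on $y$. Then $\tau_1\cdots\tau_k$ leads from every $q_i$ to such a state, and this sequence occurs in every rich text for $A$. ∎

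Our procedures make a succession of *attempts*. An attempt can be abandoned at any step, and must be abandoned when a check fails. The store is emptied between attempts. For an internal step, the procedure reads a fact and ignores it.

## 3 Stored data versus mind changes

We first describe what can be observed of a world through a small store.

**Definition 6** *A* walk *on $A$ is a sequence $(S_0,x_1,S_1,\ldots,x_T,S_T)$, where $S_0=\emptyset$, $x_t\in A\cup\{\sharp\}$, and $S_t$ is a world included in $S_{t-1}\cup\{x_t\}$. It is an $s$-*walk *if $|S_t|\leq s$ for all $t$.*

*Two walks of the same length are* similar *if for every $t\geq1$, some renaming $\pi_t$ sends the triple $(S_{t-1},x_t,S_t)$ of the first to the corresponding triple of the second. They are similar* over *a set $F$ of names if every $\pi_t$ can be chosen to fix all members of $F$.*

*We write $Y\preceq_s A$ if every $s$-walk on $Y$ is similar to a walk on $A$.*

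The renaming may change from step to step, except on the names that are in the store. A fact that has been forgotten can therefore come back under other names. Similarity is an equivalence relation, and a walk can store the whole of a world of size at most $s$. This yields:

**Property 7** *The relation $\preceq_s$ is reflexive and transitive, and depends only on types. If $Y$ embeds in $A$ then $Y\preceq_s A$. The converse holds when $|Y|\leq s$.*

A learner reading a finite sequence produces a walk. For suitable names, it treats similar walks alike:

**Proposition 8** *Let a learner $M$, a number $w$, a finite set $F$ of names and a finite set $V$ of hypotheses be given. There is an infinite set $H$ of names, all greater than those in $F$, with the following property.*

*Let $\sigma$ be a finite sequence with at most $w$ distinct facts. Let $W'$ be a walk that is similar over $F$ to the walk of $M$ on $\sigma$, and let $\sigma'$ be the sequence of data in $W'$. Suppose that all names in $\sigma$ and $\sigma'$ belong to $F\cup H$. Then $W'$ is the walk of $M$ on $\sigma'$. Moreover, whenever $M$ outputs a member of $V$ on $\sigma$, it outputs the same hypothesis at the same time on $\sigma'$.*

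**PROOF.** Let $b$ bound the length of the notebook on sequences with at most $w$ distinct facts. A *situation* is a triple $(S,c,x)$ with $|S|\leq w$ and $|c|\leq b$, all of whose names are in $F$ or above $F$. Its *pattern* is its class under the renamings that fix $F$. Its *outcome* records three things about the transition of $M$:

- the ranks, among the facts of $S\cup\{x\}$, of those that are kept;
- the new notebook, or a flag if it is longer than $b$;
- the new hypothesis, or a flag if it is not in $V$.

There are finitely many patterns and outcomes. Let $k$ bound the number of names in a situation, and let $T$ be a set of $k$ names above $F$. A pattern with $j$ names outside $F$ has exactly one realization on the $j$ least members of $T$. Colour $T$ with the function that maps each pattern to the outcome of this realization. By Ramsey's theorem, there is an infinite $H$ all of whose subsets of cardinality $k$ have the same colour. Every smaller subset of $H$ is an initial part of such a subset. Hence for names in $F\cup H$, the outcome depends only on the pattern.

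By induction on $t$, the two runs have the same notebook after $t$ data, and their stores are those of the two walks. Indeed, the next situations then have the same pattern, and so the same outcome. The notebook flag never occurs along $\sigma$. ∎

Call $A_0\preceq_s\cdots\preceq_s A_m$ an *$(s,w)$-chain for $f$ of length $m$* if all $A_i$ are worlds of size at most $w$ in the domain of $f$, and $f(A_i)\neq f(A_{i+1})$ for all $i<m$. These chains determine the tradeoff exactly:

**Proposition 9** *For all tasks $f$ and all $s,w\in\mathbb N$, $\mathrm{mc}(f,s,w)$ is the supremum of the lengths of the $(s,w)$-chains for $f$.*

**PROOF.** Let $M$ be as in Definition 4, and let $A_0,\ldots,A_m$ be a chain. Apply Proposition 8 with $F=\emptyset$ and $V=\{f(A_0),\ldots,f(A_m)\}$, and rename each $A_i$ into $H$. We construct a finite sequence $\sigma_i$ over $A_i$ on which $M$ outputs $f(A_0),\ldots,f(A_i)$ in this order, possibly among other hypotheses.

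A long enough initial segment of a rich text for $A_0$ serves as $\sigma_0$. The walk of $M$ on $\sigma_i$ is an $s$-walk on $A_i$, so it is similar to a walk on $A_{i+1}$. On the data of the latter, $M$ again outputs $f(A_0),\ldots,f(A_i)$. Extend these data to a rich text for $A_{i+1}$, and continue until $M$ outputs $f(A_{i+1})$. This gives $\sigma_{i+1}$. On $\sigma_m$ there are at least $m$ mind changes.

For the converse, suppose that the supremum is finite. Choose one representative of each type of world of size at most $w$ in the domain of $f$. For every representative $Y$, we choose an $s$-walk $W_Y$ on $Y$ such that for all $A$ of size at most $w$,

$$\text{if } W_Y \text{ is similar to a walk on } A \text{ then } Y\preceq_s A. \tag{1}$$

To obtain it, take a witnessing walk for each of the finitely many types of $A$ with $Y\not\preceq_s A$. Concatenate these walks, emptying the store at a pause after each of them.

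Our procedure keeps a *candidate* $Y$ in its notebook and outputs $f(Y)$. The initial candidate is $\emptyset$ if $f(\emptyset)$ is defined, which takes care of the empty world. Otherwise there is no initial candidate, and the output is $?$. In an attempt, the procedure chooses a representative $Y'$, subject to $Y\preceq_s Y'$ if there is a candidate $Y$, and tries to follow $W_{Y'}$. At step $t$, it checks that its store and the fact read have the type of $(S_{t-1},x_t)$, and keeps the facts that correspond to $S_t$. The pauses of $W_{Y'}$ are internal steps. If the attempt is completed, $Y'$ becomes the candidate.

The candidates increase in $\preceq_s$. By transitivity, the number of mind changes is at most the supremum. On a world $A$ of size at most $w$ in the domain of $f$, every candidate satisfies $Y\preceq_s A$, by (1). So from any reachable state, the procedure can start an attempt with the representative of $A$, and complete it. Every later candidate $Y$ satisfies $A\preceq_s Y\preceq_s A$. This forces $f(Y)=f(A)$, as there would otherwise be arbitrarily long chains. The state is thus locked on $f(A)$, and Proposition 5 applies. ∎

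By Property 7, the $(w,w)$-chains are chains of embeddings. Taking images in the last world turns them into chains of inclusions, along which every learner can be forced to change its mind, whatever its memory. So $\mathrm{mc}(f,w,w)$ is the intrinsic uncertainty of the task, and any excess over it is uncertainty accepted in order to store less.

## 4 A tradeoff for all tasks

Let $B$ be a world with facts $b_1<\cdots<b_v$. The *table* of $B$ gives, for all $i,i'\leq v$, the type of the pair $(b_i,b_{i'})$. It has $O(v^2)$ bits and determines the type of $B$. We use tables as the inputs of Turing machines.

A procedure that knows the size of the world can consult its table, as in the Introduction. The next proposition deals with a procedure that may underestimate this size. A *test* is an attempt that is said to *succeed* if it is completed.

**Proposition 10** *Let $p,v\geq1$, and let $Q$ be a set of worlds of size $v$ that is closed under renamings. There is a test that stores at most $2p+1$ facts, whose steps depend only on its notebook and on the type of the pair formed by its store and the fact read, such that for all worlds $A$:*

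- *if $A\in Q$ then some run on $A$ succeeds;*
- *if some run on $A$ succeeds and $|A|<v+p$, then some subset of $A$ belongs to $Q$.*

**PROOF.** Fix a nondeterministic machine that accepts the table of a world of size $v$ iff this world is in $Q$. For facts $y<z$, let $(y,z)$ denote the set of all facts strictly between them. We allow $y=-\infty$ and $z=+\infty$. Below, $U$ is the complement of a finite union of such intervals whose finite endpoints are in the store, so that membership in $U$ can be checked.

A *scan* in $U$ reads $v$ facts, and checks that they belong to $U$ and arrive in strictly increasing order. It needs a counter and one stored fact. We define tests $T_j(U)$ by induction on $j$.

The test $T_0(U)$ makes a scan in $U$, and then simulates the machine. Each time the machine needs entry $(i,i')$ of its input, the test makes a new scan in $U$ and retains its $i$th and $i'$th facts. When this scan is complete, it hands the type of the pair to the machine and releases both facts. The test succeeds if the machine accepts.

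The test $T_{j+1}(U)$ makes a scan $y_1<\cdots<y_v$ in $U$, with interruptions. Put $y_0=-\infty$ and $y_{v+1}=+\infty$. For each $i=0,\ldots,v$, as soon as $y_i$ and $y_{i+1}$ are known, it holds both and calls

$$T_j\bigl(U\setminus(y_i,y_{i+1})\bigr).$$

It then releases $y_i$ and resumes the scan. It succeeds if all $v+1$ calls succeed.

Besides the endpoints that define $U$, the test $T_j(U)$ stores at most $2j+3$ facts. The notebook records the role of each stored fact by its rank in the store. We claim that, with $B=A\cap U$:

(i) if $B\in Q$ then some run of $T_j(U)$ on $A$ succeeds;

(ii) if some run of $T_j(U)$ on $A$ succeeds and $|B|\leq v+j$, then some subset of $B$ is in $Q$.

A successful run contains a complete scan, so it implies $|B|\geq v$. If $|B|=v$, then a scan can be completed, and every complete scan lists exactly $B$. For $j=0$ the machine therefore reads the table of $B$, and both claims follow.

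Now consider $T_{j+1}(U)$. If $|B|=v$, the intervals of a complete scan are disjoint from $B$. All calls then concern the same set $B$, and both claims are inherited. It remains to prove (ii) when $v<|B|\leq v+j+1$. The scan of a successful run misses some $b\in B$, and $b$ lies in one of the intervals $(y_i,y_{i+1})$. The corresponding call succeeds, and it concerns a subset of $B\setminus\{b\}$, which has size at most $v+j$. By induction, this set includes a member of $Q$.

The required test is $T_{p-1}(U)$, with $U$ the set of all facts. ∎

The test never finds out where a fact has been skipped. It excludes every gap in turn, and one of the exclusions has to be effective. It follows that a world can imitate a smaller one that it does not contain only by being substantially larger:

**Corollary 11** *Let $p\geq1$. If $Y\preceq_{2p+1}A$, then $Y$ embeds in $A$ or $|A|\geq|Y|+p$.*

**PROOF.** We can assume that $Y\neq\emptyset$. Let $Q$ consist of the worlds of the type of $Y$. A successful run of the test on $Y$ produces a $(2p+1)$-walk, which is similar to a walk on $A$. The steps of the test depend only on its notebook and on types. So the latter walk, with the same notebooks, is a successful run on $A$. If $|A|<|Y|+p$, then $A$ includes a member of $Q$. ∎

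We can now prove that the exchange is available for every task:

**Proposition 12** *For all tasks $f$, all $p\geq1$ and all $w\in\mathbb N$,*

$$\mathrm{mc}(f,2p+1,w)+1\ \leq\ \bigl(\mathrm{mc}(f,w,w)+1\bigr)\bigl(\lfloor w/p\rfloor+1\bigr).$$

**PROOF.** Put $a=\mathrm{mc}(f,w,w)$, and consider a $(2p+1,w)$-chain for $f$. By Corollary 11, sizes never decrease along it, and they increase by at least $p$ at each step that is not an embedding. There are at most $\lfloor w/p\rfloor$ such steps. They cut the chain into at most $\lfloor w/p\rfloor+1$ chains of embeddings. Each of these has at most $a+1$ members, by Property 7 and Proposition 9. Another application of Proposition 9 gives the result. ∎

The learner just obtained depends on $w$, and its notebook may have to hold the type of a whole world. For monotone tasks, one learner serves for all sizes, and its notebook is close to the work space needed to compute the task:

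**Proposition 13** *Let $f$ be a total task with values in $\{0,1\}$. Suppose that the tables of the worlds $A$ with $f(A)=1$ are recognized in nondeterministic space $q(|A|)$, where $q$ is nondecreasing and space constructible, and $q(w)\geq\log(w+2)$. Let $p\geq1$, and suppose that $f$ is monotone or that $p=1$. Then some computable learner solves $f$ on all worlds, and on every sequence over a world of size $w$:*

- *it stores at most $2p+1$ facts;*
- *its notebook has $O(p\log(w+2)+q(w))$ bits;*
- *it makes at most $2\lfloor w/p\rfloor+1$ mind changes.*

**PROOF.** The procedure keeps a number $e$, initially $0$, and a hypothesis, initially $f(\emptyset)$. An attempt begins by reading a strictly increasing sequence of facts, of any length $v\geq1$. If $\lfloor v/p\rfloor>e$, then $e$ is set to $\lfloor v/p\rfloor$ and the hypothesis to $0$. If now $\lfloor v/p\rfloor=e$, the procedure runs the test of Proposition 10 for the worlds of size $v$ on which $f$ is $1$. It uses the given machine, and abandons the attempt if this machine exceeds space $q(v)$. If the test succeeds, the hypothesis is set to $1$.

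Let $A$ be a world of size $w$. Then $v\leq w$ always holds. The notebook contains $O(p)$ counters and ranks, and one configuration of the machine. The hypothesis passes from $1$ to $0$ only when $e$ increases, which happens at most $\lfloor w/p\rfloor$ times. This proves the three bounds.

The empty world is handled correctly, so suppose that $w\geq1$. From any state, an attempt with $v=w$ brings $e$ to its final value $\lfloor w/p\rfloor$.

Case 1: $f(A)=1$. The test of this attempt can succeed, and the state is then locked on $1$.

Case 2: $f(A)=0$. The hypothesis is $0$ when $e$ takes its final value. (If this value is $0$ then $p>1$, and $f(\emptyset)=0$ by monotonicity.) Every test run from then on has $w<v+p$. Its success would give a set $Y\subseteq A$ of size $v$ with $f(Y)=1$. This is impossible if $f$ is monotone. It is also impossible if $p=1$, since then $Y=A$. So the state is locked on $0$.

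In both cases Proposition 5 applies. ∎

## 5 Deduction versus nonmonotonic inference

Let the vocabulary consist of two ternary predicates $E_0$ and $E_1$. We read $E_b(x,y,z)$ as the equation $x+y+z=b$ modulo 2, the names being the unknowns. Put $\mathrm{INC}(A)=1$ if the system $A$ is inconsistent, and $\mathrm{INC}(A)=0$ otherwise. This task is monotone. A learner that stores everything solves it with one mind change, made when a contradiction can be deduced.

The next proposition adapts to walks the standard parity construction on expanders [2,5,24]. A *block* is a finite set of names. A world *avoids* a block $I$ if none of its names lies between $\min I$ and $\max I$, both included.

**Proposition 14** *There is a constant $C$ such that for every $s\geq1$, there is a $k$ with the following property. For every block $I$ of $k$ names, there are worlds $Y_I$ and $Z_I$ with names in $I$ such that:*

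- *$Y_I$ is inconsistent, $Z_I$ is consistent, and $|Y_I|\leq|Z_I|\leq Cs$;*
- *if a world $B$, possibly over a larger vocabulary, avoids $I$, then every walk on $B\cup Y_I$ whose stores each contain at most $s$ facts of $Y_I$ is similar, over the names of $B$, to a walk on $B\cup Z_I$.*

*In particular, $B\cup Y_I\preceq_s B\cup Z_I$ for every such $B$.*

**PROOF.** There is an $h>0$ such that for all large enough even $n$, some simple cubic graph $G$ on $n$ vertices has at least $h|K|$ edges leaving each set $K$ of at most $n/2$ vertices [4]. Suppose that the deletion of a set $X$ of vertices leaves no component with more than $n/2$ vertices. Counting the edges that leave the components gives $3|X|\geq h(n-|X|)$. So we can choose $n=O(s)$ such that the deletion of at most $s+1$ vertices always leaves a component with more than $n/2$ vertices. The graph $G$ is connected.

Fix a vertex $r_0$. Put $b_{r_0}=1$, and $b_v=0$ for all other vertices $v$. Number the edges from $1$ to $3n/2$, put $k=3n$, and list $I$ as $u_{1,0}<u_{1,1}<u_{2,0}<u_{2,1}<\cdots$. For each vertex $v$, with incident edges $e<e'<e''$:

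- $Y_I$ contains $E_{b_v}(u_{e,0},u_{e',0},u_{e'',0})$;
- $Z_I$ contains the four facts $E_{b_v}(u_{e,\beta},u_{e',\beta'},u_{e'',\beta''})$ with $\beta+\beta'+\beta''=b_v$ modulo 2.

The equations of $Y_I$ add up to $0=1$. The assignment $u_{e,\beta}\mapsto\beta$ satisfies $Z_I$. The sizes are $n$ and $4n$.

Let a walk as in the statement be given. Put $X_0=\emptyset$. For $t\geq1$, let $X_t$ be the set of vertices whose equations belong to $S_{t-1}\cup\{x_t\}$, so that $|X_t|\leq s+1$. Let $K_t$ be the component of $G-X_t$ with more than $n/2$ vertices. Say that a map $\alpha$ from edges to $\{0,1\}$ *violates* $v$ if its values on the edges at $v$ do not add up to $b_v$ modulo 2.

We define maps $\alpha_t$ that violate exactly one vertex $r_t$, with $r_t\in K_t$. Let $\alpha_0$ be zero everywhere. For $t\geq1$, choose $r_t\in K_{t-1}\cap K_t$, which is nonempty by cardinality. Obtain $\alpha_t$ from $\alpha_{t-1}$ by changing the values along a path from $r_{t-1}$ to $r_t$ inside $K_{t-1}$.

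Let $\pi_t$ fix the names of $B$ and send $u_{e,0}$ to $u_{e,\alpha_t(e)}$. It is a renaming, because $B$ avoids $I$. No edge changed at step $t$ is incident to $X_{t-1}$, and $X_{t-1}$ contains all vertices whose equations are in $S_{t-1}$. Hence $\pi_t(S_{t-1})=\pi_{t-1}(S_{t-1})$. If $x_t$ is the equation of a vertex $v$, then $v\in X_t$ and so $v\neq r_t$, which gives $\pi_t(x_t)\in Z_I$. The data $\pi_t(x_t)$ and the stores $\pi_t(S_t)$ therefore form the required walk. ∎

The bound of Section 4 is the true rate for this task:

**Proposition 15** *For all $s\geq3$ and $w\geq2$, with $C$ as in Proposition 14,*

$$\max\Bigl\{1,\ 2\Bigl\lfloor \frac{w}{Cs}\Bigr\rfloor\Bigr\}\ \leq\ \mathrm{mc}(\mathrm{INC},s,w)\ \leq\ \frac{8w}{s}+1 .$$

*For each $s$, one computable learner attains the upper bound for all $w$, with a notebook of $O(s\log w+\log^2w)$ bits.*

**PROOF.** Ranks of matrices over the field with two elements are computable in uniform $\mathrm{NC}^2$ [22]. So INC is decidable in space $O(\log^2w)$. Apply Proposition 13 with $p=\lfloor(s-1)/2\rfloor$, which is at least $s/4$.

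For the lower bound, put $m=\lfloor w/(Cs)\rfloor$, and take blocks $I_1,\ldots,I_m$ as in Proposition 14, each entirely below the next. Put $B_0=\emptyset$ and $B_i=B_{i-1}\cup Z_{I_i}$. These worlds are consistent, as the blocks are disjoint. For $1\leq i\leq m$,

$$B_{i-1}\ \preceq_s\ B_{i-1}\cup Y_{I_i}\ \preceq_s\ B_i ,$$

and the world in the middle is inconsistent. This is an $(s,w)$-chain of length $2m$. The empty world and $\{E_0(0,1,2),E_1(0,1,2)\}$ form a chain of length $1$. We conclude by Proposition 9. ∎

A learner that announces a contradiction only when there is one can be made to output $0$ before its first announcement and $1$ ever after. It then makes at most one mind change. To solve INC on the worlds of size at most $w$, such a learner must therefore store $\Omega(w)$ premises. A learner that may retract needs at most three.

In [19], both resources are measured by ordinals. The mind change complexity of a learner is defined iff the learner is *confident*, that is, makes finitely many mind changes on every infinite sequence of data. The ordinal complexity of a generalized memory function is defined iff the size of the store is bounded along every infinite sequence, the bound depending on the sequence. For INC, either condition can be met, but not both:

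**Proposition 16** *Among the learners that solve* INC *on all worlds:*

- *some learner is confident;*
- *some learner never stores more than three facts;*
- *no confident learner has a store of bounded size along every infinite sequence.*

**PROOF.** The first two claims have been shown. Suppose that $M$ contradicts the third. Call a finite sequence *good* if its facts are consistent.

There are a good $\sigma$ and an $s\geq1$ such that $M$ stores at most $s$ facts after every good extension of $\sigma$. Otherwise, successive extensions would give an infinite sequence along which the store is unbounded. By confidence, we can likewise extend $\sigma$ so that no good extension brings another mind change. As $M$ solves INC, we can also assume that it outputs $0$ after $\sigma$. Then $M$ outputs $1$ after no good extension of $\sigma$.

Let $B$ be the set of facts in $\sigma$, and let $F$ be the set of its names. Apply Proposition 8 with $w=|B|+C(s+1)$ and $V=\{1\}$. Then apply Proposition 14, with $s+1$ in place of $s$, to a block $I\subseteq H$.

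Extend $\sigma$ to a rich text for $B\cup Y_I$. Let $\tau$ be its shortest initial segment that extends $\sigma$ and after which $M$ outputs $1$ or stores more than $s$ facts. It exists because $B\cup Y_I$ is inconsistent. Along $\tau$, each store contains at most $s+1$ facts of $Y_I$. So the walk of $M$ on $\tau$ is similar over $F$ to a walk on $B\cup Z_I$. The data of the latter walk form a good extension of $\sigma$. By Proposition 8, after reading them $M$ outputs $1$ or stores more than $s$ facts, a contradiction. ∎

Proposition 12 multiplies the intrinsic uncertainty by about $w/s$. This multiplication is unavoidable, already for identification:

**Proposition 17** *For all $a\geq0$ and $s\geq1$, there is an identification task $f$, over a fixed vocabulary, such that for all $w\geq1$:*

- *$\mathrm{mc}(f,w,w)\leq a$;*
- *$\mathrm{mc}(f,s,w)+1\geq(a+1)\bigl\lfloor (w-1)/(Cs+a+1)\bigr\rfloor$.*

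**PROOF.** Add a binary predicate $N$ and a unary predicate $P$. Choose names $c_0<c_1<\cdots$ such that between $c_i$ and $c_{i+1}$ there is a block $I_i$ as in Proposition 14, followed by names $d_{i,1}<\cdots<d_{i,a}$. For $i\in\mathbb N$ and $0\leq j\leq a$, let $A_{i,j}$ consist of:

- $N(c_0,c_0)$, and $N(c_t,c_{t+1})$ for all $t\leq i$;
- the members of $Z_{I_t}$ and $P(d_{t,1}),\ldots,P(d_{t,a})$, for all $t<i$;
- the members of $Y_{I_i}$ and $P(d_{i,1}),\ldots,P(d_{i,j})$.

Let $f$ be the identification of the worlds that have the type of some $A_{i,j}$.

Consider an embedding of $A_{i,j}$ in $A_{i',j'}$. It fixes $c_0$, the only name with a loop, and hence it fixes $c_1,\ldots,c_{i+1}$. So $i\leq i'$. Being increasing, it sends $Y_{I_i}$ to equations whose names lie between $c_i$ and $c_{i+1}$. If $i<i'$, these equations belong to the consistent system $Z_{I_i}$, which is impossible. Thus $i=i'$ and $j\leq j'$. The types of the $A_{i,j}$ are therefore distinct, and a chain of embeddings for $f$ has at most $a+1$ members.

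On the other hand, $A_{i,j}\subseteq A_{i,j+1}$ for $j<a$, and $A_{i,a}\preceq_s A_{i+1,0}$ by Proposition 14 and Property 7. Moreover, $|A_{i,j}|\leq1+(i+1)(Cs+a+1)$. Both claims now follow from Proposition 9. ∎

For $s\geq\max\{a,3\}$ and $w$ large, this matches Proposition 12 up to a constant factor. The case $a=0$ gives a class that can be identified with no mind change, but that requires $\Theta(w/s)$ mind changes when only $s$ facts are stored.

## 6 Relationships with other texts and other memories

A text is *fat* if every fact of the world occurs in it infinitely often. Fat texts are shown in [19] to lower data consumption for some classes. They do not suffice for the results of Section 4:

**Proposition 18** *Let the vocabulary consist of a unary predicate $P$, and let $w\geq2$. Put $f(A)=1$ if $|A|\geq w$, and $f(A)=0$ otherwise. Then:*

- *$\mathrm{mc}(f,1,w)\leq1$;*
- *no learner that stores at most $w-2$ facts converges to $f(A)$ on all fat texts for all worlds $A$ of size at most $w$, however many mind changes it makes.*

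**PROOF.** For the first claim, output $0$ until $w$ facts have been read in strictly increasing order, and $1$ afterwards.

Suppose that $M$ contradicts the second claim. Apply Proposition 8 with $F=\emptyset$ and $V=\{0\}$. Let $A$ consist of $w-1$ facts whose names are the first, third, fifth, … members of $H$, and let $u$ list $A$. On the fat text $uuu\cdots$, the learner converges to $0$ and visits finitely many states. So beyond the point of convergence, it is in the same state after $u^i$ and after $u^{i+j}$, for some $i$ and some $j\geq1$.

Some fact $P(n)\in A$ is not in the store of this state. Let $n'$ be the successor of $n$ in $H$, and obtain $u'$ from $u$ by replacing $n$ with $n'$. Consider the text that starts with $u^i$ and then repeats $u^j(u')^j$ for ever. In the walk of $M$ on $uuu\cdots$, replace $n$ by $n'$ throughout the segments that correspond to $(u')^j$. The stores at the ends of these segments do not contain $P(n)$. So every initial part of the result is a walk similar to the original one.

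By Proposition 8, $M$ converges to $0$ on the new text. But this is a fat text for $A\cup\{P(n')\}$, which has size $w$. ∎

The lower bounds of Section 5 use very large names, and they assume that facts are stored whole. Neither feature is needed for uncertainty to be useful. By an *automaton with $k$ bits over $N$ names* we mean a deterministic automaton with at most $2^k$ states, each carrying a hypothesis, that reads pauses and equations with names smaller than $N$. Its states may encode anything.

We use the following theorem of Göös, Kamath, Robere and Sokolov [12]. There is a $\delta>0$ such that for all large $n$, every monotone circuit that has one input for each of the $2n^3$ equations over $n$ names, and that decides inconsistency, has size at least $2^{n^\delta}$. The use of disjoint blocks below follows Jukna's lower bound for circuits with few negations [14]; see [15] for recent progress on that subject.

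**Proposition 19** *There are $\varepsilon>0$ and $n_0\geq2$ such that for all $N,m\geq1$ with $N/m\geq n_0$:*

- *some automaton with $O(\log^2N)$ bits solves* INC *on all worlds over $N$ names, with $O(N^3)$ mind changes;*
- *every automaton that solves* INC *on these worlds with at most $m$ mind changes has at least $(N/m)^\varepsilon$ bits.*

**PROOF.** These worlds have size at most $2N^3$, so the first claim follows from Proposition 15 with $s=3$.

Let an automaton with $k$ bits be as in the second claim. Take $m$ disjoint blocks of $n=\lfloor N/m\rfloor$ names. Fix one of these blocks, a state $q$ and a world $B$. For a set $X$ of equations over the block, put $\varphi(X)=1$ iff some sequence over $B\cup X$ leads from $q$ to a state with hypothesis $1$.

The function $\varphi$ has a monotone circuit of size $O(n^32^{4k})$. Indeed, the existence of a transition between two given states is a constant or a disjunction of inputs. Reachability is then obtained by $k$ squarings of a reflexive Boolean matrix.

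Suppose that this size is less than $2^{n^\delta}$. For $i\leq m$, we construct a consistent world $B_i$ over the first $i$ blocks, and a sequence $\sigma_i$ over $B_i$. On $\sigma_i$, the automaton will make at least $2i$ mind changes and end with hypothesis $0$.

Let $B_0=\emptyset$, and let $\sigma_0$ be a long enough sequence of pauses. For $i<m$, form $\varphi$ from block $i+1$, the state reached on $\sigma_i$, and $B_i$. Since the automaton solves INC, we have $\varphi(X)=1$ for every inconsistent $X$. By the theorem just cited, $\varphi(X)=1$ for some consistent $X$ as well. The world $B_{i+1}=B_i\cup X$ is consistent. Extend $\sigma_i$ over $B_{i+1}$ until the hypothesis is $1$, and then along a rich text for $B_{i+1}$ until it is $0$. This gives $\sigma_{i+1}$.

On $\sigma_m$ there are at least $2m$ mind changes, a contradiction. Hence $4k+3\log_2 n+O(1)\geq n^\delta$, and we can take $\varepsilon=\delta/2$. ∎

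## 7 Conclusion

For learners that can forget and that read a finite structure from a rich text, the benefit of uncertainty is not confined to specially built classes. For every task, the store can be reduced from $w$ facts to $s\geq3$ facts at the cost of multiplying the number of conjectures by $O(1+w/s)$. No better general rate is possible, and a basic problem of deduction already requires this one. This gives a quantitative form to the suggestion of [19] that nonmonotonic inference serves to reason from few premises at a time.

Our bounds on mind changes concern the worst case, and our learners may take a very long time to converge. It would be interesting to know what remains of the tradeoff for the expected number of mind changes, or under a bound on the expected time of convergence. When memory is counted in bits, Proposition 19 does not give matching bounds, and the exact rate remains open.

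## References

[1] Angluin, D.: *Identifying languages from stochastic examples.* Technical Report YALEU/DCS/RR-614, Yale University (1988)

[2] Atserias, A., Bulatov, A., Dawar, A.: *Affine systems of equations and counting infinitary logic.* Theoretical Computer Science 410(18): 1666–1683 (2009)

[3] Berkowitz, S.: *On some relationships between monotone and non-monotone circuit complexity.* Technical Report, University of Toronto (1982)

[4] Bollobás, B.: *The isoperimetric number of random regular graphs.* European Journal of Combinatorics 9(3): 241–244 (1988)

[5] Cai, J.-Y., Fürer, M., Immerman, N.: *An optimal lower bound on the number of variables for graph identification.* Combinatorica 12(4): 389–410 (1992)

[6] Carlucci, L., Jain, S., Stephan, F.: *Learning with ordinal-bounded memory from positive data.* Journal of Computer and System Sciences 78(5): 1623–1636 (2012)

[7] Case, J., Jain, S., Lange, S., Zeugmann, T.: *Incremental concept learning for bounded data mining.* Information and Computation 152(1): 74–110 (1999)

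[8] Chatzigiannakis, I., Michail, O., Nikolaou, S., Pavlogiannis, A., Spirakis, P.: *Passively mobile communicating machines that use restricted space.* Theoretical Computer Science 412(46): 6469–6483 (2011)

[9] Dalmau, V.: *Linear Datalog and bounded path duality of relational structures.* Logical Methods in Computer Science 1(1) (2005)

[10] Flammarion, N., Pabbaraju, C., Papazov, H., Stouras, M., Svensson, O.: *Space-efficient language generation in the limit.* arXiv:2606.25777 (2026)

[11] Gold, E. M.: *Language identification in the limit.* Information and Control 10: 447–474 (1967)

[12] Göös, M., Kamath, P., Robere, R., Sokolov, D.: *Adventures in monotone complexity and TFNP.* In Proc. of the 10th Innovations in Theoretical Computer Science Conf., LIPIcs 124, pp. 38:1–38:19 (2019)

[13] Immerman, N.: *Nondeterministic space is closed under complementation.* SIAM Journal on Computing 17(5): 935–938 (1988)

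[14] Jukna, S.: *On the minimum number of negations leading to super-polynomial savings.* Information Processing Letters 89(2): 71–74 (2004)

[15] Kardeş, G.: *Nearly optimal negation bounds for monotone Boolean functions.* arXiv:2612.00464 (2026)

[16] Kinber, E. B., Stephan, F.: *Language learning from texts: mind changes, limited memory and monotonicity.* Information and Computation 123(2): 224–241 (1995)

[17] Kleinberg, J., Mehrotra, A., Saberi, A., Velegkas, G.: *On language generation in the limit with bounded memory.* arXiv:2605.30324 (2026)

[18] Martin, E., Sharma, A., Stephan, F.: *Logic, learning, and topology in a common framework.* In Proc. of the 13th Intern. Conf. on Algorithmic Learning Theory, LNAI 2533, pp. 248–262 (2002)

[19] Martin, E., Sharma, A., Stephan, F.: *On the data consumption benefits of accepting increased uncertainty.* Theoretical Computer Science 382(3): 170–182 (2007)

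[20] Montacute, Y., Shah, N.: *The pebble-relation comonad in finite model theory.* arXiv:2110.08196 (2021)

[21] Moran, S., Snir, M., Manber, U.: *Applications of Ramsey's theorem to decision tree complexity.* Journal of the ACM 32(4): 938–949 (1985)

[22] Mulmuley, K.: *A fast parallel algorithm to compute the rank of a matrix over an arbitrary field.* Combinatorica 7(1): 101–104 (1987)

[23] Szelepcsényi, R.: *The method of forced enumeration for nondeterministic automata.* Acta Informatica 26(3): 279–284 (1988)

[24] Tseitin, G. S.: *On the complexity of derivation in propositional calculus.* In Studies in Constructive Mathematics and Mathematical Logic, Part II, pp. 115–125 (1968)
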